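\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Ic}{\mathcal I}
\newcommand{\cons}{\mathsf C}
\newcommand{\se}{\mathsf e}

\begin{document}
\title{Time consistent portfolio strategies in complete L\'evy markets:\\
the jump activity threshold for regular equilibria}
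\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We consider the finite horizon Merton problem with a non constant discount rate, in a complete market whose log state price density is a L\'evy process with exponential moments. The utility is general, with relative risk aversion bounded above and below and growth compatible with these moments. The discount rate is H\"older continuous, and terminal wealth may or may not be valued. We look for regular subgame perfect strategies: those driven by a H\"older continuous utility weighted discount rate whose weights obey uniform two-sided bounds.

In a pure jump market with stable-like small jumps of index $\alpha$, every such investor has a regular strategy if and only if $\alpha\ge1$. The strategy is then unique, and the fixed point iteration converges to it on every horizon. This includes the critical index $\alpha=1$ of the normal inverse Gaussian model. For $\alpha<1$ our counterexample has a H\"older discount rate and no terminal utility. For $\alpha<1/2$, and in variance gamma and compound Poisson markets, existence also fails with smooth preferences and terminal utility.

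\section{Introduction}

An investor whose discount rate is not constant will want to revise an optimal plan. The usual remedy is to look for a subgame perfect strategy. For power utility the Merton problem then reduces to an equation in time alone \cite{EP,EMP,MP}. For a general utility in the Black--Scholes market, Mbodji \cite{M} reduces it to a fixed point equation $\bar\rho=F[\bar\rho]$. The unknown is a utility weighted discount rate, which depends on time and on the marginal value of wealth.

The same reduction can be made in any complete market with independent and stationary returns. We ask in which of these markets the equation can be solved. With a constant discount rate the answer is all of them. With a non constant rate the answer depends on the activity of the small jumps, and the threshold is the activity of the Cauchy process.

The general theory of the equilibrium equation \cite{Y,BKM,LP} has well-posedness results for diffusions. The strongest we know are due to L\"u, Ma and Wang. They prove global well-posedness for uniformly elliptic controlled diffusions with smooth bounded data and a compact control set \cite{LMW1}, and show that a degenerate diffusion may have no continuous equilibrium \cite{LMW2}. These results do not cover jumps. We know of no earlier existence or non-existence theorem for the present problem with general utility in a pure jump market. The Black--Scholes case of our existence theorem is the subject of \cite{M} and is not claimed as new. Our proofs do not use the results of \cite{M}.

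Two estimates carry the paper. The first says that, even at the critical activity, $F[\phi]$ has a H\"older bound that depends on $\phi$ only through $\sup|\phi|$. The second is a convexity inequality for a quadratic functional of the weights, which rules out regular solutions below the threshold.

Several ideas come from other subjects. The index $1$ is also critical for the quasi-geostrophic and fractal Burgers equations \cite{CV,KNS}. Our lower barrier is Silvestre's \cite{S}, and Harnack inequalities with critical drift are proved in \cite{CD}. That quotients of positive adjoint solutions are more regular than the solutions themselves goes back to Bauman \cite{B}, for second order equations. The quadratic functional is a relative of Bony's interaction functional in kinetic theory \cite{Bo}.

This section sets up the model. Section 2 states the results, Section 3 gives the construction of the strategy, and the proofs are in the Appendix. We write $f\asymp f'$ when $f/f'$ lies between two positive constants. The constants $c,C>0$ may change from line to line.

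\subsection{The Financial Market}

Fix a horizon $T$ and an interest rate $r$. The state price density is $e^{Z_t}$, where $Z$ is a L\'evy process with Gaussian variance $\theta^2\ge 0$ and L\'evy measure $\nu$. The filtration is generated by $Z$. We assume
\begin{equation}\label{mom}
\int_{|z|>1}e^{\lambda|z|}\nu(dz)<\infty\quad\text{for some }\lambda>1,\qquad \E e^{Z_t}=e^{-rt}.
\end{equation}
The generator of $Z$ is $\Ac$, and $P_tf(y)=\E f(y+Z_t)$.

The market is complete: every plan that meets the budget condition \eqref{budget} below can be financed. Examples are the Black--Scholes market, a market with one stock driven by a Poisson process, and an exponential L\'evy stock completed by derivatives as in \cite{CNS}. In the last case, under Esscher pricing, $Z$ is a multiple of the log return plus a drift.

\begin{definition}\label{index}
The market has \emph{index} $\alpha\in(0,2)$ if $\theta=0$ and
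\[
\nu(dz)=\frac{\kappa(z)}{|z|^{1+\alpha}}\,dz,\qquad 0\le\kappa(z)\le Ce^{-\lambda|z|},\qquad \kappa(z)=\kappa(0)+O(|z|),\qquad\kappa(0)>0 .
\]
It is \emph{critical} if it has index $1$. It is \emph{subcritical} if $\theta\ne0$, or if $\nu(dz)\ge c|z|^{-1-\alpha}dz$ near $0$ for some $\alpha\in(1,2)$.
\end{definition}

Provided its tails are light enough, a normal inverse Gaussian process gives a critical market. A CGMY process with parameter $Y\in(0,2)$ gives a market of index $Y$.

\subsection{Time preferences and risk preferences}

\begin{assumption}\label{assh}
The discount function is $h(t,s)=\exp(-\int_t^s\rho_h(t',s)\,dt')$. The discount rate $\rho_h=h_t/h$ is H\"older continuous on $\{0\le t\le s\le T\}$, with some exponent $\gamma_h\in(0,1]$.
\end{assumption}

For a utility function $U$ we use the notation of \cite{M}, together with one more function $g$:
\[
I=(U')^{-1},\qquad I_0(y)=I(e^y),\qquad U_0=U\circ I_0,\qquad g=-U_0'=-e^yI_0' .
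\]

\begin{assumption}\label{assU}
$U\in C^2(0,\infty)$ has $U'>0$, and its relative risk aversion $\mathcal R(x)=-xU''(x)/U'(x)$ takes values in an interval $[r_1,r_2]\subset(0,\infty)$. For some $\lambda_0\in(0,\lambda)$,
\begin{equation}\label{gg}
g(y+z)\le Ce^{\lambda_0|z|}g(y)\qquad(y,z\in\R).
\end{equation}
\end{assumption}

We have $g=e^yI_0/\mathcal R(I_0)$ and $(\log I_0)'=-1/\mathcal R(I_0)$. So \eqref{gg} is automatic if $r_1>1/(1+\lambda)$, and in particular if $r_1\ge1/2$.

\subsection{The intertemporal utility}

A \emph{plan} from $(t,x)$ consists of a consumption rate $\cons$ and a c\`adl\`ag wealth process $X$ with $X_t=x$. Both are progressively measurable with respect to the increments of $Z$ after $t$, and both are positive before $T$. We require that
\begin{equation}\label{budget}
e^{Z_s-Z_t}X_s+\int_t^se^{Z_u-Z_t}\cons_u\,du\quad\text{is a local martingale.}
\end{equation}

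Put $\beta=1$ if terminal wealth is valued, as in \cite{M}, and $\beta=0$ if it is not. Let $\mu$ be Lebesgue measure on $[0,T]$ plus a mass $\beta$ at $T$, and set $\cons_T=X_T$. The criterion at time $t$ is
\[
\E\int_{[t,T]}h(t,s)U(\cons_s)\,\mu(ds).
\]
An \emph{investor} is a triple $(U,h,\beta)$ that satisfies Assumptions \ref{assh} and \ref{assU}. Integrals against $\mu$ are over $[t,T]$ unless a range is shown.

\subsection{Subgame perfect strategies and value function}

A \emph{strategy} is a measurable family of plans $(\cons^{t,x},X^{t,x})$ with the flow property: after a time $t'$, the plan from $(t,x)$ coincides with the plan from $(t',X^{t,x}_{t'})$. For $t\le t'$ put
\[
J(t;t',x)=\E\int_{[t',T]}h(t,s)U(\cons^{t',x}_s)\,\mu(ds),\qquad V(t,x)=J(t;t,x).
\]

\begin{definition}
The strategy is \emph{subgame perfect} if, for all $t<T$ and $x>0$,
\begin{equation}\label{spe}
\liminf_{\epsilon\downarrow0}\frac1\epsilon\Big(V(t,x)-\E\Big[\int_t^{t+\epsilon}h(t,s)U(\cons_s)\,ds+J(t;t+\epsilon,X_{t+\epsilon})\Big]\Big)\ge0
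\end{equation}
for every plan $(\cons,X)$ from $(t,x)$ with $\E\sup_{s\le t+\epsilon}(|U(\cons_s)|+|U(X_s)|)<\infty$ for some $\epsilon>0$.
\end{definition}

The first order conditions of the extended HJB equation say that consumption is $I(V_x)$, and that $\log V_x$ has the same jumps and the same Brownian part as $Z$. Only its drift is left to be determined. Let $\HH$ be the space of bounded continuous functions on $[0,T]\times\R$ that are H\"older continuous in $y$, with some exponent, uniformly in $t$. For $\phi\in\HH$ consider
\begin{equation}\label{sde}
Y_s=y+\int_t^s\phi(u,Y_u)\,du+Z_s-Z_t .
\end{equation}

\begin{definition}\label{regular}
A subgame perfect strategy is \emph{regular} if the following two conditions hold.
\begin{enumerate}
\item For $t<T$, $V_x(t,\cdot)$ is a decreasing bijection of $(0,\infty)$. Define $\bar p$ by $V_x(t,\bar p(t,y))=e^y$. There is $\bar\rho\in\HH$ such that the plan from each point $(t,\bar p(t,y))$ is
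\[
X_s=\bar p(s,Y_s),\quad\cons_s=I_0(Y_s)\quad(s<T),\qquad X_T=\beta I_0(Y_T),
\]
where $Y$ solves \eqref{sde} with $\phi=\bar\rho$.
\item For each $s$, the functions $\bar\delta(t,s,y)=\E U_0(Y_s)$ and $w=-\bar\delta_y$ are continuous in $(t,y)$. Moreover $w(t,s,y)\asymp g(y)$, uniformly in $(t,s,y)$.
\end{enumerate}
\end{definition}

In \cite{M} the derivative $\bar\rho_y$ is required to be bounded and continuous. Condition 2 is then automatic, because $w=\E[g(Y_s)\exp\int_t^s\bar\rho_y(u,Y_u)du]$. Our class therefore contains the one used there.

\section{Main Results}

\subsection{The utility weighted discount rate}

Consider the linear equation, understood in the sense of distributions,
\begin{equation}\label{weq}
w_t+\Ac w+(\phi w)_y=0\quad(t<s),\qquad w(s,s,y)=g(y).
\end{equation}
Given a solution $w\asymp g$, put
\begin{equation}\label{Fdef}
m(t,y)=\int h(t,s)w(t,s,y)\,\mu(ds),\qquad
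F[\phi](t,y)=\int\rho_h(t,s)\,\frac{h(t,s)w(t,s,y)}{m(t,y)}\,\mu(ds),
\end{equation}
and $F[\phi](T,y)=\rho_h(T,T)$. This is the operator of \cite{M}, with $Z$ in place of the Brownian motion.

\begin{proposition}\label{reduction}
In every market satisfying \eqref{mom}, regular subgame perfect strategies correspond one to one to the pairs $(\bar\rho,w)$ such that $\bar\rho\in\HH$, $w\asymp g$ is a solution of \eqref{weq} with $\phi=\bar\rho$ that is continuous in $(t,y)$ and measurable in $s$, and $\bar\rho=F[\bar\rho]$.
\end{proposition}

The proof is in the Appendix. If $\rho_h$ is constant, it is the only fixed point, whatever the market. So the threshold below is an effect of time inconsistency.

\subsection{Existence and uniqueness}

\begin{theorem}\label{exist}
In a critical or subcritical market, every investor has exactly one regular subgame perfect strategy, for every horizon $T$. The operator $F$ maps $\HH$ into itself. From any $\phi_0\in\HH$, the iterates $\phi_{n+1}=F[\phi_n]$ converge locally uniformly to the utility weighted discount rate $\bar\rho$ of this strategy.
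\end{theorem}

A bounded drift moves $Y$ across a distance $\ell$ in a time of order $\ell$, while jumps of index $\alpha$ need a time of order $\ell^\alpha$. For $\alpha>1$ the drift is a perturbation at small scales. For $\alpha=1$ it is not. In that case we estimate ratios of weights first, and the weights themselves only afterwards.

\begin{proposition}\label{key}
In a critical or subcritical market there are $N_0,\gamma_0>0$, depending only on the market, the investor and $T$, such that
\[
|F[\phi](t,y_1)-F[\phi](t,y_2)|\le N_0|y_1-y_2|^{\gamma_0}
\]
for every $\phi\in\HH$ with $\sup|\phi|\le\sup|\rho_h|$.
\end{proposition}

\subsection{Non-existence and the threshold}

\begin{theorem}\label{nonexist}
Let $\theta=0$ and let $T>0$ be arbitrary.
\begin{enumerate}
\item[(a)] Suppose that $\int_{|z|\le1}|z|^{\alpha}\nu(dz)<\infty$ for some $\alpha\in(0,1)$. Then there is an investor with $\beta=0$ who has no regular subgame perfect strategy on any interval $[t_0,T]$ with $t_0<T$.
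\item[(b)] Suppose that $\int_0^1\nu(|z|>x)^2\,dx<\infty$. Then there is an investor with $\beta=1$, and with $U$ and $h$ of class $C^\infty$, who has no regular subgame perfect strategy on $[0,T]$.
\end{enumerate}
\end{theorem}

Part (b) covers compound Poisson markets, variance gamma markets and markets of index $\alpha<1/2$. Part (a) applies to every market of index less than $1$, with any exponent between that index and $1$. Together with Theorem \ref{exist} it gives the threshold.

\begin{corollary}\label{threshold}
In a market of index $\alpha\in(0,2)$, every investor has a regular subgame perfect strategy if and only if $\alpha\ge1$.
\end{corollary}

\begin{remark}
Uniqueness and non-existence refer to the class of Definition \ref{regular}. We do not exclude less regular equilibria, although the proof of Theorem \ref{nonexist} does not use the H\"older continuity of $\bar\rho$. The discount functions in both counterexamples depend on $t$ and $s$ separately, which is allowed in \cite{M}. For $1/2\le\alpha<1$ we leave open whether existence can fail with smooth preferences or with $\beta=1$.
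\end{remark}

\section{Algorithm for constructing the subgame perfect strategy}

Let the market be critical or subcritical, and let $x_0>0$ be the initial wealth.

\medskip\noindent\emph{Step 1.} Start from $\phi_0=0$. Solve \eqref{weq} with $\phi=\phi_n$ and set $\phi_{n+1}=F[\phi_n]$. By Theorem \ref{exist} the limit is $\bar\rho$.

\medskip\noindent\emph{Step 2.} With $m$ computed from $\bar\rho$ by \eqref{Fdef}, set
\begin{equation}\label{pbar}
\bar p(t,y)=\int_y^\infty e^{-y'}m(t,y')\,dy' .
\end{equation}
Then $\bar p\asymp-\bar p_y\asymp(T-t+\beta)I_0$. In particular the relative risk aversion $-\bar p/\bar p_y$ of the value function lies between two positive constants.

\medskip\noindent\emph{Step 3.} Solve $\bar p(0,y_0)=x_0$ and run \eqref{sde} from $y_0$ with $\phi=\bar\rho$. Consume at the rate $I_0(Y_s)$ and hold the portfolio that replicates $\bar p(s,Y_s)$. A jump $z$ of $Z$ moves wealth from $\bar p(s,Y_{s-})$ to $\bar p(s,Y_{s-}+z)$.

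\section{Appendix}

\subsection*{Reduction to the fixed point problem}

We call a function \emph{tempered} if it is continuous and bounded by $Ce^{\lambda_0|y|}$. An equation $f_t+\Ac f=f_0+\partial_yf_1$ with tempered $f_0,f_1$ and a given terminal value has at most one tempered solution. To see this, test the difference of two solutions against the adjoint semigroup.

\begin{lemma}\label{ito}
Let $\phi\in\HH$ and $j\in\{0,1\}$, and let $f,f_y,f_0$ be tempered. If
\[
f_t+\Ac f+\phi f_y-j\phi f+f_0=0,
\]
then for every adapted solution $Y$ of \eqref{sde} the process
\[
D_sf(s,Y_s)+\int_t^sD_uf_0(u,Y_u)\,du,\qquad D_s=\exp\Big(-j\int_t^s\phi(u,Y_u)du\Big),
\]
is a martingale. Conversely, the equation holds if this process is a martingale for some adapted solution from each starting point.
\end{lemma}

\begin{proof}
Apply It\^o's formula to a mollification of $f$. The error in the equation tends to zero pointwise and is uniformly tempered, so \eqref{mom} allows us to pass to the limit.

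For the converse, note that $Y_{t+\epsilon}=y+Z_{t+\epsilon}-Z_t+\epsilon\phi(t,y)+o(\epsilon)$. The martingale property then gives
\[
\epsilon^{-1}\big(P_\epsilon f(t+\epsilon,\cdot)-f(t,\cdot)\big)\to-(\phi f_y-j\phi f+f_0),
\]
pointwise and locally boundedly. Integrate against a test function.
\end{proof}

\begin{proof}[Proof of Proposition \ref{reduction}]
Let $\Jc f(y)=\int_0^\infty e^{-z}f(y+z)dz$, which inverts $1-\partial_y$. The integrals below converge because $g(y+z)\le Ce^{(1-1/r_2)z}g(y)$ for $z\ge0$. We have
\[
\Jc g=e^yI_0,\qquad \Jc U_0=\widetilde U_0:=U_0-e^yI_0=\sup_{x>0}\,(U(x)-e^yx).
\]
By \eqref{mom} and \eqref{gg}, every solution of \eqref{sde} satisfies
\begin{equation}\label{dU}
|\E U_0(Y_s)-U_0(y)|\le Cg(y),
\end{equation}
where $C$ depends on $\phi$ only through $\sup|\phi|$. Put $G_0=\int h\bar\delta\,d\mu$ and $G_1=\int h_t\bar\delta\,d\mu$.

\emph{From a strategy to a fixed point.} By the flow property, $\bar\delta(\cdot,s,Y)$ is a martingale. Lemma \ref{ito} gives
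\begin{equation}\label{deq}
\bar\delta_t+\Ac\bar\delta+\bar\rho\,\bar\delta_y=0,
\end{equation}
and differentiation gives \eqref{weq}. Hence
\begin{equation}\label{meq}
m_t+\Ac m+(\bar\rho m)_y-F[\bar\rho]m+g=0 .
\end{equation}
From $V(t,\bar p)=G_0$ and $V_x(t,\bar p)=e^y$ we get $e^y\bar p_y=-m$, which is \eqref{pbar}. So $\Pi:=e^y\bar p$ equals $\Jc m$ and is at most $Cg$. The process in \eqref{budget} is therefore a true martingale, and Lemma \ref{ito} with $j=1$ gives
\begin{equation}\label{Pieq}
\Pi_t+\Ac\Pi+\bar\rho\,\Pi_y-\bar\rho\,\Pi+e^yI_0=0 .
\end{equation}
Apply $1-\partial_y$, use $\Pi-\Pi_y=m$, and compare with \eqref{meq}. This shows that $\bar\rho=F[\bar\rho]$.

\emph{From a fixed point to a strategy.} Define
\[
\bar\delta(t,s,\cdot)=P_{s-t}U_0-\int_t^sP_{u-t}\big(\bar\rho(u,\cdot)w(u,s,\cdot)\big)du .
\]
Then $-\bar\delta_y$ and $w$ solve the same constant coefficient equation. They coincide after any mollification in $y$, hence they coincide, and \eqref{deq} holds.

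For each path of $Z$, \eqref{sde} is a scalar ordinary differential equation. Its maximal and minimal solutions are adapted and have the flow property. By Lemma \ref{ito} both satisfy $\E U_0(Y_s)=\bar\delta(t,s,y)$. Since $U_0$ is strictly decreasing, they agree almost surely.

Define $\bar p$ by \eqref{pbar}. For $t<T$ it is a decreasing bijection from $\R$ onto $(0,\infty)$. The fixed point equation says that $\bar\rho\,G_{0,y}=G_{1,y}$. So \eqref{deq} gives $G_{0,t}+\Ac G_0+U_0=(1-\partial_y)G_1$, and $\Phi=\Jc G_0$ solves
\begin{equation}\label{dual}
\Phi_t+\Ac\Phi+\widetilde U_0=G_1 .
\end{equation}
Since $\Phi_y=-\Pi$, differentiating \eqref{dual} gives \eqref{Pieq}. By Lemma \ref{ito}, the processes $X=\bar p(\cdot,Y)$ and $\cons=I_0(Y)$ satisfy \eqref{budget}. They form a strategy with $V(t,\bar p)=G_0$, and therefore $V_x(t,\bar p)=e^y$. It follows that
\[
\Phi(t,y)=\sup_{x>0}\,(V(t,x)-e^yx),
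\]
and that the supremum is attained at $\bar p(t,y)$.

It remains to check \eqref{spe}. Take a deviation $(\cons,X)$ from $x=\bar p(t,y)$, and put $y_s=y+Z_s-Z_t$. The process in \eqref{budget} is a supermartingale. By the two conjugacy inequalities and \eqref{dual},
\begin{align*}
\E\Big[\int_t^{t+\epsilon}U(\cons_s)ds+V(t+\epsilon,X_{t+\epsilon})\Big]
&\le e^yx+\E\Big[\int_t^{t+\epsilon}\widetilde U_0(y_s)ds+\Phi(t+\epsilon,y_{t+\epsilon})\Big]\\
&=V(t,x)+\epsilon G_1(t,y)+o(\epsilon).
\end{align*}
Inserting $h(t,s)$ in the first integral changes it by $O(\epsilon^2)$.

Bounded relative risk aversion gives $x'U'(x')\le C(1+|U(x')|)$ for all $x'>0$. For $t'$ near $t$ we have $\bar p(t',\cdot)\asymp I_0$, so \eqref{dU} yields $|\bar\delta(t',s,y')|\le C(1+|U(\bar p(t',y'))|)$. By dominated convergence and the right continuity of $X$,
\[
\E\big[J(t;t+\epsilon,X_{t+\epsilon})-V(t+\epsilon,X_{t+\epsilon})\big]=-\epsilon G_1(t,y)+o(\epsilon).
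\]
Adding the last two displays proves \eqref{spe}.
\end{proof}

\subsection*{Fundamental solution and regularity of the weights}

Until the end of the proof of Theorem \ref{exist}, the market is critical or subcritical. We set $\alpha=1$ in the critical case and $\alpha=2$ if $\theta\neq0$.

\begin{lemma}\label{density}
$Z_\ell$ has a smooth density $q_\ell$, and for $\gamma\in[0,1]$ and $0<\ell\le T$,
\[
\int|q_\ell'(z)|\,(|z|+\ell)^\gamma e^{\lambda_0|z|}dz\le C\ell^{\gamma/2-1/\alpha}.
\]
Moreover $|\E e^{i\xi Z_\ell}|\le Ce^{-c\ell|\xi|}$.
\end{lemma}

\begin{proof}
We split $Z_\ell=\ell^{1/\alpha}S+R_\ell$ into independent terms. If $\theta\ne0$, the first term is the Gaussian part. Otherwise it collects the jumps with L\'evy measure $c|z|^{-1-\alpha}1_{|z|\le c\ell^{1/\alpha}}dz$, for a small $c$.

In both cases the law of $S$ does not depend on $\ell$. Its characteristic function is entire and decays like $e^{-c|\xi|^\alpha}$ on horizontal lines. So its density $q_*$ is smooth, and each derivative decays faster than any exponential. For $f\ge0$,
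\[
\int|q_\ell'|f\le\ell^{-1/\alpha}\int|q_*'(x)|\,\E f(\ell^{1/\alpha}x+R_\ell)\,dx .
\]
By \eqref{mom}, $\E e^{\lambda_0|R_\ell|}\le C$ and $\E R_\ell^2e^{\lambda_0|R_\ell|}\le C\ell$. H\"older's inequality gives the first claim. The second follows from the L\'evy--Khintchine formula, since $\alpha\ge1$.
\end{proof}

\begin{lemma}\label{linear}
For $\phi\in\HH$, equation \eqref{weq} has exactly one solution that is continuous in $(t,y)$ and bounded by a multiple of $g$. It satisfies $w\asymp g$ and, for some $\gamma_1\in(0,1)$,
\begin{equation}\label{whol}
|w(t,s,y)-w(t,s,y')|\le Cg(y)\Big(\frac{|y-y'|}{s-t}\Big)^{\gamma_1}\qquad(|y-y'|\le1).
\end{equation}
For each $\zeta>0$, the function $w/g$ has a modulus of continuity in $t$ that is uniform on $\{s-t\ge\zeta\}$.

These bounds depend on $\phi$ only through $\sup|\phi|$ and its H\"older exponent and constant. In the subcritical case they depend on it only through $\sup|\phi|$. If $\phi_n\to\phi$ locally uniformly with common such bounds, then the solutions converge locally uniformly on $\{t<s\}$.
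\end{lemma}

\begin{proof}
Let $b$ be a bounded function of time, and put $y_u=y+\int_t^ub$. Differentiating $\int q_{u-t}(z)w(u,s,y_u+z)dz$ in $u$ gives, for $t+\eta\le s$,
\begin{equation}\label{duh}
w(t,s,y)=P_\eta w(t+\eta,s,\cdot)(y_{t+\eta})-\int_t^{t+\eta}\!\!\int q_{u-t}'(z)\,[(\phi-b)w](u,s,y_u+z)\,dz\,du .
\end{equation}
In the subcritical case take $b=0$. In the critical case take $b(u)=\phi(u,y)$, so that $|\phi-b|\le C(|z|+u-t)^\gamma$ in the integrand, where $\gamma$ is the H\"older exponent of $\phi$. By Lemma \ref{density}, in both cases the last term is at most
\begin{equation}\label{rem}
C\eta^{\epsilon}g(y)\sup_{[t,t+\eta]\times\R}|w|/g
\end{equation}
for some $\epsilon>0$. This proves uniqueness.

Suppose first that $\phi$ is smooth with bounded derivatives. Then $w=\E[g(Y_s)\exp\int_t^s\phi_y]$ is a solution, and the evolution is linear and order preserving. Since $P_\eta g\asymp g$, formulas \eqref{duh} and \eqref{rem} give $cg\le w\le Cg$ on a time interval of fixed length. Order preservation lets us iterate this up to length $T$.

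For \eqref{whol} we may assume $d=|y-y'|\le s-t$. Apply \eqref{duh} at both points with $\eta=\sqrt{d(s-t)}$. The two arguments of $P_\eta w$ differ by at most $d+C\eta d^\gamma$, and by exactly $d$ in the subcritical case. Also $|\partial_yP_\eta w|\le Cg/\eta$. So the difference is at most $Cg(y)(\eta^\epsilon+d/\eta+d^\gamma)$, without the last term in the subcritical case. This gives \eqref{whol}.

By \eqref{weq}, any fixed mollification of $w$ in $y$ has a time derivative bounded by $Cg$. Together with \eqref{whol} this gives the modulus in $t$. By \eqref{duh} the terminal value is attained locally uniformly, at a rate that is independent of the derivatives of $\phi$. The general case and the stability statement now follow from mollification of $\phi$, the Arzel\`a--Ascoli theorem and uniqueness.
\end{proof}

\subsection*{Two-sided estimates in the critical case}

In this subsection $K(z)\asymp z^{-2}e^{-\lambda|z|}$ on $\R$, and $\sup_{\eta}|\int_{\eta<|z|\le1}zK(z)dz|<\infty$. The drift $b(\ell,y)$ is smooth and bounded, with bounded derivatives. For $\ell\in[0,1]$ we study
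\[
u_\ell=\Lc u,\qquad \Lc u=\int\big(u(y+z)-u(y)-z1_{|z|\le1}u_y(y)\big)K(z)\,dz+b\,u_y .
\]
For initial data in $C_c^\infty$, the probabilistic representation gives a smooth solution that decays like $e^{-\lambda|y|}$ together with its derivatives. The constants below depend on $b$ \emph{only through} $\sup|b|$. Put
\[
\chi_\ell(y)=\frac{e^{-\lambda\sqrt{1+y^2}}}{\ell^2+y^2},\qquad d_\ell(y)=\min\big(1,\sqrt{\ell^2+y^2}\big).
\]
Then $|\partial_y\chi_\ell|+|\partial_\ell\chi_\ell|\le C\chi_\ell/d_\ell$. Within distance $d_\ell(y)/2$ of $y$ we have $|\partial_y^2\chi_\ell|\le C\chi_\ell(y)/d_\ell(y)^2$.

\begin{lemma}\label{lower}
Let $R\ge1$, and let $v\ge0$ be a bounded smooth solution on $[\ell_0,\ell_0+\ell]$. Then
\[
v(\ell_0+\ell,y)\ge c_R\,\chi_\ell(y)\int_{\ell_0}^{\ell_0+\ell}\!\!\int_{|y'|\le R\ell}v .
\]
\end{lemma}

\begin{proof}
Write $\chi=\chi_\ell$ and $B=[-R\ell,R\ell]$. Separating the jumps at size $\ell/2$ gives $\Lc\chi\ge-C\chi/\ell$. Also $\int_B\chi\le C/\ell$, and $K(y'-y)\ge c_1\chi(y)$ for $y'\in B$, where $c_1$ depends on $R$.

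Let $A$ solve $A'=-C_1A/\ell+c_1\int_Bv$ with $A(\ell_0)=0$. Fix $\epsilon>0$ and put $f=v+\epsilon-A\chi$. Suppose that $f$ has a zero, and take one at the earliest possible time. At that point the time derivative of $f$ is at most $0$. On the other hand it equals
\[
\Lc f+A\Lc\chi-A'\chi\ \ge\ \chi\Big(c_1\int_Bf-\frac{CA}\ell-A'\Big),
\]
which is positive if $C_1$ is large. Hence $v\ge A\chi$, and solving for $A$ gives the claim.
\end{proof}

\begin{lemma}\label{twosided}
Let $u$ start from a smooth probability density that is supported in $[-\varsigma,\varsigma]$ and bounded by $1/\varsigma$, where $\varsigma\le1$. Put
\[
a(\ell)=\varsigma+\int_0^\ell\|u(\ell',\cdot)\|_{L^1}\,d\ell' .
\]
Then $u(\ell,\cdot)\le Ca(\ell)\chi_{\ell+\varsigma}$ on $[0,1]$. For any $d\in(0,1)$, and all $\varsigma$ small enough in terms of $d$ and $b$,
\begin{equation}\label{ts}
u(\ell,y)\asymp a(\ell)\chi_\ell(y),\qquad a'(\ell)\asymp a(\ell)/\ell\qquad(d\le\ell\le1).
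\end{equation}
\end{lemma}

\begin{proof}
Write $\chi=\chi_{\ell+\varsigma}$ and $\tilde d=d_{\ell+\varsigma}$. Let $A'=C_1(\|u\|_{L^1}+A)$ and $A(0)=C_1\varsigma$, so that $A\le Ca$. We claim that $u\le A\chi$ if $C_1$ is large. This holds at time $0$. If it fails later, then for some $\epsilon>0$ the solution $u-\epsilon$ touches $A\chi$ from below at a first point $(\ell,y)$.

At that point we separate the jumps at size $\eta\tilde d$, where $\eta\le1/2$. The small jumps, the drift, the compensator of the large jumps and the term $A\partial_\ell\chi$ together contribute at most $CA\chi/\tilde d$, with $C$ independent of $\eta$. The large jumps have total rate at least $c/(\eta\tilde d)$. Therefore
\[
A'\chi\le\Big(C-\frac c\eta\Big)\frac{A\chi}{\tilde d}+\int_{|y'-y|>\eta\tilde d}(u(y')-\epsilon)K(y'-y)\,dy' .
\]
Fix $\eta$ so small that the first term is negative.

If $|y|\le2$, the integral is at most $C\tilde d^{-2}\|u\|_{L^1}\le C\chi\|u\|_{L^1}$. If $|y|>2$, the part with $|y'|\le1$ is at most $C\chi\|u\|_{L^1}$. For the remaining part we use $u-\epsilon\le A\chi$, which bounds it by
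\[
CAe^{-\lambda|y|}\int\frac{dy'}{(1+y'^2)(1+(y-y')^2)}\le CA\chi(y).
\]
Thus $A'\le C(\|u\|_{L^1}+A)$, which is false for large $C_1$. This proves the upper bound.

The upper bound gives $\int_0^\ell\int_{|y|>R\ell}u\le Ca(\ell)/R$, which is at most $a(\ell)/4$ for a fixed large $R$. Also $\|u\|_{L^1}\ge e^{-\sup|b_y|}$, so $\varsigma\le a(d)/4$ when $\varsigma$ is small. Hence $\int_0^\ell\int_{|y|\le R\ell}u\ge a(\ell)/2$ for $\ell\ge d$. Lemma \ref{lower} now gives the lower bound in \eqref{ts}. Integrating in $y$ gives the estimate for $a'$.
\end{proof}

\begin{lemma}\label{ratio}
Let $u_1,u_2$ be as in Lemma \ref{twosided}, but centred at points $y_1,y_2$ at distance $d\in(0,1)$, with $\varsigma$ small. There is $\gamma_2>0$ such that, for $d\le\ell\le L\le1$,
\[
\frac{\sup_y u_1/u_2}{\inf_yu_1/u_2}(\ell)\le1+C\Big(\frac d\ell\Big)^{\gamma_2},\qquad a_i(\ell)\le\Big(\frac\ell L\Big)^{\gamma_2}a_i(L).
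\]
\end{lemma}

\begin{proof}
The second inequality follows from $a_i'\ge ca_i/\ell$. For the first, take $y_2=0$, and let $\omega_-(\ell)$ and $\omega_+(\ell)$ be the infimum and the supremum. By comparison, $\omega_-$ is nondecreasing and $\omega_+$ is nonincreasing. By \eqref{ts}, $\omega_+(d)\le C\omega_-(d)$.

Fix $\ell\in[d,1/2]$ and write $\omega_\pm=\omega_\pm(\ell)$. On $[\ell,2\ell]$ the functions $u_1-\omega_-u_2$ and $\omega_+u_2-u_1$ are nonnegative solutions, and their sum is $(\omega_+-\omega_-)u_2$. By \eqref{ts},
\[
\int_\ell^{2\ell}\!\int_{|y|\le\ell}u_2\ge ca_2(2\ell),\qquad u_2(2\ell,\cdot)\le Ca_2(2\ell)\chi_\ell .
\]
By Lemma \ref{lower}, one of the two solutions is at least $c(\omega_+-\omega_-)u_2$ on the whole line at time $2\ell$. So $\omega_+-\omega_-$ shrinks by a fixed factor each time $\ell$ is doubled.
\end{proof}

\subsection*{Estimates for the operator $F$}

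\begin{proof}[Proof of Proposition \ref{key}]
By Lemma \ref{linear} we may assume that $\phi$ is smooth with bounded derivatives. Fix $t<T$, and put $\tau=T-t$ and $d=|y_1-y_2|$. Let $\pi_i$ be the probability measure $h(t,s)w(t,s,y_i)\mu(ds)/m(t,y_i)$. We shall prove that, for some $\gamma>0$,
\begin{equation}\label{tv}
\|\pi_1-\pi_2\|_{TV}\le C(d/\tau)^\gamma .
\end{equation}
The oscillation of $\rho_h(t,\cdot)$ is at most $C\tau^{\gamma_h}$. So \eqref{tv} bounds the increment of $F[\phi]$ by $C\tau^{\gamma_h}\min(1,(d/\tau)^\gamma)$, which proves the proposition with $\gamma_0=\min(\gamma,\gamma_h)$.

In the subcritical case \eqref{tv} follows from $w\asymp g$ by integrating \eqref{whol} in $s$.

Now let the market be critical. Choose $z_0>0$ with $\kappa\ge\kappa(0)/2$ on $[-z_0,z_0]$. Add to $\nu$ the density $z^{-2}e^{-\lambda|z|}1_{|z|>z_0}$, and call the new generator $\Ac_0$. Then $\Ac=\Ac_0-\mathcal B+c_0$, where $\mathcal B$ is convolution with the added density and $c_0$ is its mass. By \eqref{dU}, $\int_y^{y+1}w\le Cg(y)$. Hence
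\[
0\le\mathcal Bw\le Cg,
\]
with a constant that does not depend on the smoothness of $\phi$.

The operator $\Lc=\Ac_0^*-\phi(t+\ell,y)\partial_y$ is of the type studied in the previous subsection; we extend $\phi$ smoothly beyond $T$. Let $u_i$ and $a_i$ be as in Lemma \ref{ratio}. Let $L=\min(\tau,L_0)$, with a small constant $L_0\le 1$ chosen below. We may assume $d\le L/2$, since otherwise \eqref{tv} is trivial. Multiplying $g$ by a constant, we may also assume $g(y_1)=1$.

Put $w_i(s)=\int u_i(0,y)w(t,s,y)dy$ and $m_i=\int hw_i\,d\mu$. The derivative in $\ell$ of $e^{c_0\ell}\int u_i(\ell,y)w(t+\ell,s,y)dy$ is $e^{c_0\ell}\int u_i\,\mathcal Bw$. The upper bound of Lemma \ref{twosided}, used for $|y-y_i|>1$, gives $\int u_ig\le C(a_i'+a_i)$. Therefore, for $\ell\le\min(s-t,1)$,
\begin{equation}\label{rep}
w_i(s)=e^{c_0\ell}\int u_i(\ell,y)\,w(t+\ell,s,y)\,dy+O(a_i(\ell)).
\end{equation}

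First take $\ell=s-t$ in \eqref{rep}, so that $w$ is replaced by $g$. This gives $w_i(t+\ell)\le C(a_i'+a_i)(\ell)$. For $\ell\ge d$ it also gives $w_i(t+\ell)\ge(c/\ell-C)a_i(\ell)$, by \eqref{ts}. If $L_0$ is small, integrating the lower bound over $[L/2,L]$ shows that $m_i\ge ca_i(L)$.

Now fix $\ell=\sqrt{dL}$. The dates $s<t+\ell$ contribute at most $Ca_i(\ell)$ to $m_i$. For the other dates we use \eqref{rep} with this $\ell$, and its error terms contribute at most $Ca_i(\ell)$ as well. By Lemma \ref{ratio},
\[
a_i(\ell)\le C(d/L)^{\gamma_2/2}m_i .
\]
By the same lemma and the positivity of $w$, the ratio of the main terms of \eqref{rep} for $i=1$ and $i=2$ is independent of $s$, up to a factor $1+C(d/L)^{\gamma_2/2}$.

So the measures $hw_i\,d\mu/m_i$ are at total variation distance at most $C(d/L)^{\gamma_2/2}$. Letting $\varsigma\to0$ proves \eqref{tv}.
\end{proof}

By Lemma \ref{linear} and the argument just used in the subcritical case, $F$ maps $\HH$ into $\HH$. Clearly $|F[\phi]|\le\sup|\rho_h|$. Let $\Kc_0$ be the set of $\phi\in\HH$ with this bound and with the H\"older bound $(N_0,\gamma_0)$. Then $F^2(\HH)\subset\Kc_0$ and $F(\Kc_0)\subset\Kc_0$.

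The functions in $F(\Kc_0)$ have a common modulus of continuity on $[0,T]\times\R$. For $t\le T-\zeta$ this follows from Lemma \ref{linear}. For $t\ge T-\zeta$ they lie within $C\zeta^{\gamma_h}$ of $\rho_h(T,T)$.

Let $\Kc$ consist of the elements of $\Kc_0$ that have this modulus and equal $\rho_h(T,T)$ at $t=T$. It is compact for locally uniform convergence. The map $F:\Kc\to\Kc$ is continuous by Lemma \ref{linear}, and $F^3(\HH)\subset\Kc$.

Given $t_0\in(0,T]$ and small $\varrho,\eta>0$, put
\[
Q_y=[t_0-\eta,t_0]\times[y-\varrho,y+\varrho],\qquad\|f\|=\sup_y\|f\|_{L^2(Q_y)}/g(y).
\]

\begin{lemma}\label{contr}
For each $t_0\in(0,T]$ there are $\varrho,\eta>0$ such that
\[
\|(F[\phi_1]-F[\phi_2])g\|\le\tfrac12\|(\phi_1-\phi_2)g\|
\]
for all $\phi_1,\phi_2\in\Kc$ that agree for $t\ge t_0$.
\end{lemma}

\begin{proof}
We write $o(1)$ for a quantity that is made small, uniformly over $\Kc$ and $y$, by choosing first $\varrho$ and then $\eta$ small.

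For a constant $b$ with $|b|\le\sup|\rho_h|$, let $S_bf$ be the solution of $v_t+\Ac v+bv_y+f_y=0$ that vanishes at $t_0$:
\[
S_bf(t,y)=\partial_y\int_0^{t_0-t}P_\ell f(t+\ell,\cdot)(y+b\ell)\,d\ell .
\]
By Lemma \ref{density}, $\int_0^\eta|\xi|\,|\E e^{i\xi Z_\ell}|\,d\ell\le C$. Plancherel's theorem in $y$ and Young's inequality in $t$ show that $S_b$ is bounded on $L^2$.

Let $Q_y^*$ be $Q_y$ with $\varrho$ doubled. To the part of $f$ outside $Q_y^*$ we apply Minkowski's inequality and Lemma \ref{density} with $\gamma=1/2$. This gives
\begin{equation}\label{loc}
\|S_bf\|_{L^2(Q_y)}\le C\|f\|_{L^2(Q_y^*)}+C\varrho^{-1/2}\eta^{1/4}g(y)\|f\| .
\end{equation}

Let $w^1,w^2$ be the weights of $\phi_1,\phi_2$, extended by zero for $t>s$, and let $m^1=\int hw^1d\mu$. Put $v=w^1-w^2$ and $\varphi=\phi_1-\phi_2$. Then $v$ vanishes for $t\ge t_0$, and for each $s$ and $b$,
\begin{equation}\label{veq}
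v=S_b\big[(\phi_1-b)v+\varphi w^2\big].
\end{equation}
On $Q_y$ we use $b=\phi_1(t_0,y)$. Then \eqref{loc} gives $\|v\|\le o(1)\|v\|+C\|\varphi g\|$. Hence
\begin{equation}\label{vb}
\sup_s\|v(\cdot,s,\cdot)\|\le C\|\varphi g\| .
\end{equation}

In the critical case the constant in \eqref{vb} need not be small. The contraction comes from a cancellation. Put $H(t,s,y)=h(t,s)(\rho_h(t,s)-F[\phi_2](t,y))$. Then
\begin{equation}\label{canc}
(F[\phi_1]-F[\phi_2])\,m^1=\int Hv\,d\mu,\qquad\int Hw^2\,d\mu=0 .
\end{equation}

Suppose that $t_0=T$. We have $|H|\le C(T-t)^{\gamma_h}$ and $m^1\ge c(T-t+\beta)g$. Thus
\[
|F[\phi_1]-F[\phi_2]|\,g\le C\int_t^T(T-s)^{\gamma_h-1}|v(t,s,\cdot)|\,ds+C\beta\eta^{\gamma_h}|v(t,T,\cdot)| .
\]
By \eqref{vb}, the norm of the right side is at most $C\eta^{\gamma_h}\|\varphi g\|$.

Suppose that $t_0<T$. Then $m^1\ge c(T-t_0)g$. Fix $y$, and let $v^*$ and $w^*$ be the integrals of $v$ and $w^2$ against $H(t_0,s,y)\mu(ds)$ over $[t_0,T]$. By the uniform continuity of $H$ and by \eqref{vb},
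\[
\Big\|\int Hv\,d\mu-v^*\Big\|_{L^2(Q_y)}\le o(1)\,g(y)\|\varphi g\| .
\]
By \eqref{veq}, $v^*=S_b[(\phi_1-b)v^*+\varphi w^*]$. By \eqref{canc}, $w^*(t_0,y)=0$, so Lemma \ref{linear} gives $|w^*|\le o(1)g(y)$ on $Q_y^*$. Now \eqref{loc} shows that $\|v^*\|_{L^2(Q_y)}\le o(1)g(y)\|\varphi g\|$. Taking the supremum over $y$ ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
The sets $F^n(\Kc)$ are compact and decreasing. Their intersection $\Omega$ is therefore nonempty and satisfies $F(\Omega)=\Omega$.

Let $t_0$ be the smallest time such that all elements of $\Omega$ agree on $[t_0,T]\times\R$. Suppose that $t_0>0$. The seminorm $\phi\mapsto\|\phi g\|$ of Lemma \ref{contr} gives $\Omega$ a finite diameter. By that lemma and $F(\Omega)=\Omega$, the diameter is at most half of itself. So it is zero, which contradicts the choice of $t_0$.

Hence $\Omega$ consists of a single function $\bar\rho$, and $F[\bar\rho]=\bar\rho$. Every fixed point in $\HH$ lies in $\Omega$. So does every limit point of a sequence of iterates, and such a sequence eventually lies in the compact set $\Kc$. Proposition \ref{reduction} and Lemma \ref{linear} complete the proof.
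\end{proof}

\subsection*{A convexity inequality for the weights}

From now on we are in one of the cases of Theorem \ref{nonexist}. Then $\int|z|\,\nu(dz)<\infty$ and $\Ac=\Nc-\rho_0\partial_y$, where
\[
\Nc f=\int(f(\cdot+z)-f)\,\nu(dz),\qquad\rho_0=r+\int(e^z-1)\,\nu(dz).
\]
The Fourier symbol of $-\Nc$ is $\psi(\xi)=\int(1-e^{i\xi z})\nu(dz)$. In case (a), $|\psi(\xi)|\le C(1+|\xi|)^\alpha$. In case (b), $\psi(\xi)/\xi$ is, up to a constant, the Fourier transform of the signed tail function of $\nu$. Plancherel's theorem and the Cauchy--Schwarz inequality then give
\begin{equation}\label{psib}
\int\frac{|\psi(\xi)|^2}{\xi^2}\,d\xi<\infty,\qquad|\psi(\xi)|\le|\xi|\int_0^{2/|\xi|}\nu(|z|>x)\,dx=o(|\xi|^{1/2}).
\end{equation}

We specify the utility through a continuous function $g\asymp g_0$, where $g_0(y)=1/\cosh(y/2)$. Indeed, $I_0(y)=\int_y^\infty e^{-y'}g(y')dy'$ is then a decreasing bijection from $\R$ onto $(0,\infty)$, and $e^yI_0\asymp g$. So it defines a utility that satisfies Assumption \ref{assU}, and this utility is smooth if $g$ is.

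We use the reversed times $\tau=T-t$ and $\sigma=T-s$, with $0\le\sigma\le\tau$. Given a regular strategy, put $u=\bar\rho-\rho_0$. By Proposition \ref{reduction},
\begin{equation}\label{wback}
w_\tau=\Nc w+(uw)_y,\qquad w|_{\tau=\sigma}=g .
\end{equation}
In particular $\|w\|_{L^1}=\|g\|_{L^1}$. For $k\ge1$ put
\[
\langle f,f'\rangle=\frac k2\iint e^{-k|y-y'|}f(y)f'(y')\,dy\,dy',\qquad|f|_k^2=\langle f,f\rangle .
\]
This form has the Fourier weight $k^2/(k^2+\xi^2)$. Let $\Psi$ be the multiplier $2\operatorname{Re}\psi\ge0$. Put $N(f)=\|f\|_{L^2}$ in case (a) and $N(f)=\sqrt k\,\|f\|_{L^1}$ in case (b). In both cases
\begin{equation}\label{Nb}
|f|_k\le N(f),\qquad|\langle f,f'_y\rangle|\le kN(f)N(f'),\qquad|\Psi f|_k+|\Nc f|_k\le\Theta N(f).
\end{equation}
Here $\Theta=Ck^\alpha$ in case (a). In case (b), $\Theta=C\sqrt k$ by \eqref{psib}.

\begin{lemma}\label{virial}
Consider a regular strategy. Suppose that $\rho_h=\rho_0+\vartheta(\sigma)$ with $0\le\vartheta\le A$, for $\tau$ in an interval $\Ic=[\tau_*,\tau_*+\Delta]$. Suppose also that $N(m)\le M$ on $\Ic$. Put
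\[
n=\int\vartheta hw\,d\mu,\qquad Q=2\langle m,n_y\rangle,\qquad L=kA\Delta,\qquad\Xi=\frac{N(g)}M+|\rho_0|+A .
\]
If $L\ge1$, $\Theta\Delta\le1$ and $L\Xi\Delta\le1$, then $\Delta\,Q(\tau_*)\le9M^2$.
\end{lemma}

\begin{proof}
On $\Ic$ the fixed point equation reads $n=um$. So \eqref{wback} gives
\[
m_\tau=\Nc m+n_y+f_0,\qquad n_\tau=\Nc n+(un)_y+f_1,
\]
where $f_0=g-\int\rho_hhw\,d\mu$ and $f_1=\vartheta(\tau)g-\int\vartheta\rho_hhw\,d\mu$. We have $N(n)\le AM$, $N(f_0)\le\Xi M$ and $N(f_1)\le A\Xi M$. These are the equations of a pressureless gas with density $m$ and velocity $-u$, with jumps and sources added.

Put $E=|m|_k^2$ and $D=\langle m,\Psi m\rangle$, so that $0\le E\le M^2$ and $0\le D\le\Theta M^2$. We differentiate these quantities on the Fourier side. All terms are integrable, because $w\le Cg\in L^2$ and $|\psi(\xi)|\le C|\xi|$. We obtain
\begin{align*}
E'&=Q-D+2\langle m,f_0\rangle,\\
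D'&=2\langle\Psi m,n_y\rangle-|\Psi m|_k^2+2\langle\Psi m,f_0\rangle,\\
Q'&=2|n_y|_k^2-2\langle m_y,(un)_y\rangle-2\langle\Psi m,n_y\rangle+2\langle f_0,n_y\rangle+2\langle m,f_{1,y}\rangle .
\end{align*}

Now $\langle f_y,f_y'\rangle=k^2(\int ff'-\langle f,f'\rangle)$, and $n^2=m\cdot un$ pointwise. So the local terms cancel, and the first two terms of $Q'$ add up to
\[
\frac{k^3}2\iint e^{-k|y-y'|}\,(u(y)-u(y'))^2\,m(y)m(y')\,dy\,dy'\ \ge\ 0 .
\]
The term $\langle\Psi m,n_y\rangle$ cancels in $(Q+D)'$. By \eqref{Nb},
\[
(Q+D)'\ge-(\Theta^2+2\Theta\Xi+4kA\Xi)M^2\ge-\frac{7M^2}{\Delta^2},\qquad E'\ge Q+D-\frac{4M^2}\Delta .
\]
Integrating over $\Ic$ gives $M^2\ge\Delta Q(\tau_*)-\frac72M^2-4M^2$.
\end{proof}

\subsection*{The counterexamples}

We violate Lemma \ref{virial} by first shifting the weights of different dates apart, and then choosing discount rates that drive them together.

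Fix a smooth nondecreasing function $\se$ with $\se=0$ on $(-\infty,1/2]$ and $\se=1$ on $[1,\infty)$. Given positive numbers $\bar\tau,k,A,\Delta,\eta$ with $\eta\le\Delta\le\bar\tau/3$, an \emph{episode} is the function
\begin{equation}\label{episode}
\frac1{k\bar\tau}\,\se'\Big(\frac\tau{\bar\tau}\Big)+A\,\se\Big(\frac{\tau-\bar\tau}\eta\Big)\,\se\Big(\frac{\bar\tau+\Delta+2\eta-\tau}\eta\Big)\,\se\Big(\frac\sigma{\bar\tau}\Big)
\end{equation}
of $(\tau,\sigma)$. It is supported in $\bar\tau/2\le\tau\le2\bar\tau$. We add it to the constant rate $\rho_0$. On $\Ic=[\bar\tau+\eta,\bar\tau+\eta+\Delta]$ the rate has the form required in Lemma \ref{virial}, with $\vartheta(\sigma)=A\se(\sigma/\bar\tau)$. We define $n$ and $Q$ with this $\vartheta$ at all times.

For $\tau\le\bar\tau$ the episode does not depend on $\sigma$. So it equals its own weighted average $u$. If no other episode is active between $\sigma$ and $\bar\tau$, then \eqref{wback} gives
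\begin{equation}\label{prep}
w|_{\tau=\bar\tau}(y)=\big(e^{(\bar\tau-\sigma)\Nc}g\big)\Big(y+\frac{1-\se(\sigma/\bar\tau)}k\Big).
\end{equation}
Finally, let $\Gamma(x)=\langle g,g(\cdot+x/k)\rangle$. This function is even, and
\begin{equation}\label{Gam}
\big\langle g(\cdot+x'/k),\,\partial_yg(\cdot+x/k)\big\rangle=k\,\Gamma'(x-x').
\end{equation}

\begin{proof}[Proof of Theorem \ref{nonexist}(b)]
Take $\beta=1$ and a single episode, with
\[
g(y)=\sqrt k\,e^{-k^2y^2}+\frac{g_0(y)}k,\qquad\bar\tau=\frac\Lambda{\sqrt k},\qquad L=kA\Delta=\frac{\sqrt k}2 .
\]
We choose $\Lambda$, $k$, $\Delta$ and $\eta$ in this order. Both $U$ and $h$ are smooth. Suppose that a regular strategy exists.

Fix $\Lambda$ and let $k\to\infty$. Then $N(g)\to\sqrt\pi$, and $h\to1$ uniformly on $\tau\le2\bar\tau$. So we may take $M=2$. By \eqref{psib}, $\bar\tau\psi(k\xi)\to0$ for each $\xi$. The displacement caused by the jumps in a time at most $\bar\tau$ is therefore $o(1/k)$ in probability, and
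\[
\sup_{\ell\le\bar\tau}N(e^{\ell\Nc}g-g)\to0 .
\]
Also $\Gamma$ converges in $C^1$ to a function $\Gamma_*$, the convolution of a centred Gaussian with $e^{-|x|}$. It satisfies $\Gamma_*'<0$ on $(0,\infty)$.

At time $\bar\tau$, all but a fraction $O(\bar\tau)$ of the mass of $m$ comes from the terminal date $\sigma=0$. By \eqref{Nb}, \eqref{prep} and \eqref{Gam},
\[
\frac{Q(\bar\tau)}{kA\bar\tau}\longrightarrow c_*:=-2\int_0^1\se(x)\,\Gamma_*'(\se(x))\,dx>0 .
\]
The left side does not depend on $A$, $\Delta$ or $\eta$, and $c_*$ is an absolute constant.

Fix $\Lambda>144/c_*$. Then fix $k$ so large that $2\bar\tau\le T$, $L\ge1$ and $Q(\bar\tau)>\frac12c_*kA\bar\tau$. Since
\[
L\Xi\Delta\le L\Delta(1+|\rho_0|)+L^2/k\qquad\text{and}\qquad L^2/k=1/4,
\]
a small $\Delta$ meets all the conditions of Lemma \ref{virial}.

It remains to choose $\eta$. Between $\bar\tau$ and $\bar\tau+\eta$, by \eqref{wback}, the Fourier transform of each weight changes by at most $\eta(|\psi(\xi)|+A|\xi|)\|g\|_{L^1}$. Suppose that regular strategies exist along a sequence $\eta\to0$. By L\'evy's continuity theorem, the positive measures $m\,dy$ and $n\,dy$ at time $\bar\tau+\eta$ converge weakly to those at time $\bar\tau$. The latter are given by \eqref{prep}, do not depend on $\eta$, and have no atoms. The kernel of $Q$ is bounded, and it is continuous off the diagonal. Hence $Q(\bar\tau+\eta)\to Q(\bar\tau)$.

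For small $\eta$ in the sequence we obtain
\[
\Delta\,Q(\bar\tau+\eta)>\tfrac12c_*L\bar\tau=\tfrac14c_*\Lambda>36=9M^2 .
\]
This contradicts Lemma \ref{virial}. So there is no regular strategy once $\eta$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonexist}(a)]
Choose $\gamma\in(0,1)$ with $\alpha(1+2\gamma)<1$. For $j\ge j_0$, with $j_0$ large, the $j$th episode has the parameters
\[
\bar\tau_j=2^{-2^j},\quad k_j=\bar\tau_j^{-1-2\gamma},\quad L_j=32^j,\quad\Delta_j=\frac{\bar\tau_j}{L_j^2},\quad\eta_j=\frac{\bar\tau_j}{L_j^4},\quad A_j=\frac{L_j}{k_j\Delta_j}=L_j^3\bar\tau_j^{2\gamma}.
\]
Let $\rho_h$ be $\rho_0$ plus the sum of these episodes. Their supports are disjoint. The $C^\gamma$ norm of the $j$th one is at most $CA_j\eta_j^{-\gamma}=CL_j^{3+4\gamma}\bar\tau_j^{\gamma}$, which is summable. So Assumption \ref{assh} holds. Take $\beta=0$ and
\[
g(y)=g_0(y)\Big(1+\sum_{j\ge j_0}4^{-j}\cos(k_jy)\Big).
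\]

Suppose that a regular strategy exists on some interval $[t_0,T]$. We look at the $j$th episode for large $j$ and drop the index. The constants may depend on the strategy, but not on $j$.

Since $w\le Cg$ and $\beta=0$, we may take $M=C\bar\tau$. We have $\Theta\bar\tau=C\bar\tau^{1-\alpha(1+2\gamma)}$ and $L\Xi\Delta\le C/L+L^2/k$. Both tend to zero, so Lemma \ref{virial} applies and gives
\begin{equation}\label{Qup}
Q(\bar\tau+\eta)\le\frac CL\,kA\bar\tau^2 .
\end{equation}

We now bound $Q$ from below. For $|x|\le1$,
\[
\Gamma'(x)=-\frac1{2\pi}\int\frac{(\xi/k)\sin(x\xi/k)}{1+(\xi/k)^2}\,|\hat g(\xi)|^2\,d\xi .
\]
The multiplier is bounded by $\min(|\xi|/k,\,k/|\xi|)$, and it equals $\frac12\sin x$ at $\xi=\pm k$. The function $\hat g_0$ decays exponentially, and both $k_{j-1}/k_j$ and $k_j/k_{j+1}$ are at most $\bar\tau^{1/2}$. Hence
\[
\Gamma'(x)=-\tfrac14\|g_0\|_{L^2}^2\,16^{-j}\sin x+O(\bar\tau^{1/2}).
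\]

Formula \eqref{prep} holds for $\sigma\ge2\bar\tau_{j+1}=2\bar\tau^2$. The remaining dates carry a fraction $O(\bar\tau)$ of the measure. Moreover $h=1+O(\bar\tau)$, and $|e^{\ell\Nc}g-g|_k\le C\Theta\bar\tau$ for $\ell\le\bar\tau$. We control these errors with the inequality
\begin{equation}\label{mixed}
|\langle f,f_y'\rangle|=|\langle f',f_y\rangle|\le k\,|f|_k\,\|f'\|_{L^2}.
\end{equation}
Using \eqref{Gam} and symmetrizing in the two dates, we find, for some $\epsilon>0$,
\[
\frac{Q(\bar\tau)}{kA\bar\tau^2}=-\int_0^1\!\!\int_0^1\big(\se(x)-\se(x')\big)\,\Gamma'\big(\se(x)-\se(x')\big)\,dx\,dx'+O(\bar\tau^\epsilon)\ \ge\ c\,16^{-j}.
\]

Between $\bar\tau$ and $\bar\tau+\eta$ we have $|u|\le A$. By \eqref{wback}, each weight changes in the norm $|\cdot|_k$ by at most $C\eta(\Theta+kA)\le C/L$. The new dates add a fraction $L^{-4}$ to the measure. So \eqref{mixed} gives
\[
Q(\bar\tau+\eta)\ge\Big(c\,16^{-j}-\frac CL\Big)kA\bar\tau^2 .
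\]
Since $L=32^j$, this contradicts \eqref{Qup} for large $j$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{B} P. Bauman (1984), Positive solutions of elliptic equations in nondivergence form and their adjoints, \emph{Arkiv f\"or Matematik} 22, 153--173.
\bibitem{BKM} T. Bj\"ork, M. Khapko and A. Murgoci (2017), On time-inconsistent stochastic control in continuous time, \emph{Finance and Stochastics} 21, 331--360.
\bibitem{Bo} J.-M. Bony (1987), Solutions globales born\'ees pour les mod\`eles discrets de l'\'equation de Boltzmann, en dimension 1 d'espace, \emph{Journ\'ees \'Equations aux D\'eriv\'ees Partielles}.
\bibitem{CV} L. Caffarelli and A. Vasseur (2010), Drift diffusion equations with fractional diffusion and the quasi-geostrophic equation, \emph{Annals of Mathematics} 171, 1903--1930.
\bibitem{CD} H. Chang-Lara and G. D\'avila (2016), H\"older estimates for non-local parabolic equations with critical drift, \emph{Journal of Differential Equations} 260, 4237--4284.
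\bibitem{CNS} J. M. Corcuera, D. Nualart and W. Schoutens (2005), Completion of a L\'evy market by power-jump assets, \emph{Finance and Stochastics} 9, 109--127.
\bibitem{EMP} I. Ekeland, O. Mbodji and T. A. Pirvu (2012), Time-consistent portfolio management, \emph{SIAM Journal on Financial Mathematics} 3, 1--32.
\bibitem{EP} I. Ekeland and T. A. Pirvu (2008), Investment and consumption without commitment, \emph{Mathematics and Financial Economics} 2, 57--86.
\bibitem{KNS} A. Kiselev, F. Nazarov and R. Shterenberg (2008), Blow up and regularity for fractal Burgers equation, \emph{Dynamics of Partial Differential Equations} 5, 211--240.
\bibitem{LP} Q. Lei and C. S. Pun (2024), On the well-posedness of Hamilton--Jacobi--Bellman equations of the equilibrium type, preprint.
\bibitem{LMW1} Q. L\"u, B. Ma and H. Wang (2026), Global well-posedness of fully nonlinear equilibrium HJB equations, arXiv:2612.24784.
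\bibitem{LMW2} Q. L\"u, B. Ma and H. Wang (2026), Well-posedness of degenerate equilibrium Hamilton--Jacobi--Bellman equations, arXiv:2612.35173.
\bibitem{M} O. Mbodji (2026), Time consistent portfolio strategies for a general utility function, arXiv:2602.18157.
\bibitem{MP} O. Mbodji and T. A. Pirvu (2025), Portfolio time consistency and utility weighted discount rates, \emph{Mathematics and Financial Economics}.
\bibitem{S} L. Silvestre (2011), On the differentiability of the solution to the Hamilton--Jacobi equation with critical fractional diffusion, \emph{Advances in Mathematics} 226, 2020--2039.
\bibitem{Y} J. Yong (2012), Time-inconsistent optimal control problems and the equilibrium HJB equation, \emph{Mathematical Control and Related Fields} 2, 271--329.
\end{thebibliography}
\end{document}
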